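# A two-sided multicut lemma for directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meilă and Pentney bounded the $K$-way weighted cut of a directed graph from below by a sum of eigenvalues. That sum can be negative, and it admits no converse. We replace it by a semidefinite bound $\Lambda_K$ that is never smaller and has a converse on every directed graph. If degrees are at most the node weights, a polynomial time algorithm finds a partition into exactly $K$ clusters with weighted cut $O(K\Lambda_K^{1/(K+1)})$, whatever the number of nodes. The exponent $1/(K+1)$ is best possible for every $K\ge2$. Unless P = NP, no efficiently computable bound has a converse with an exponent independent of $K$.

## 1 Introduction

Citations, hyperlinks and sequence alignment scores give affinities that are not symmetric. Meilă and Pentney [15] proposed to cluster such data by minimizing a weighted cut, $WCut$, of the directed graph itself. Their *asymmetric multicut lemma* bounds the cut of every $K$-way clustering from below by the sum of the $K$ smallest eigenvalues of a symmetric matrix. It also describes the case of equality.

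The lemma is one-sided: a small eigenvalue sum does not promise a good clustering. For symmetric affinities the higher-order Cheeger inequalities [11, 12, 14] give such a promise, at the price of a square root. They carry over to directed graphs whose in-degrees equal their out-degrees [4, 6]. For general directed graphs, Cheeger inequalities are known for a different, two-way objective [10, 21], and the natural multiway extension of the one in [10] is false.

Here we prove a two-sided multicut lemma for arbitrary affinities, node weights and $K$. The square root is replaced by a $(K+1)$-th root, and we show that this is the correct order for our bound. Section 3 states the bound and section 4 gives the algorithm that proves the converse. Section 5 discusses earlier work, and section 6 constructs the extremal examples.

## 2 The weighted cut

Let $V=\{1,\dots,n\}$ and $2\le K\le n$. The edge $\vec{ij}$ has weight $A_{ij}\ge0$, and node $i$ has volume $T_i>0$. As in [15], row weights are absorbed into $A$. Loops affect no cut, so we delete them and assume $A\neq0$. For $X,Y\subseteq V$ write
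$$T(X)=\sum_{i\in X}T_i,\qquad A(X,Y)=\sum_{i\in X,\,j\in Y}A_{ij},\qquad \partial X=A(X,V\setminus X).$$
A clustering $\mathcal C=\{C_1,\dots,C_K\}$ is a partition of $V$ into nonempty sets, and
$$WCut(\mathcal C)=\sum_{k=1}^K\frac{\partial C_k}{T(C_k)},\qquad WCut^*=\min_{\mathcal C}WCut(\mathcal C).$$
The scale of the problem is
$$\Delta=\max_i\frac{\max\{\sum_jA_{ij},\ \sum_jA_{ji}\}}{T_i}.$$

Let $D$ and $T$ be the diagonal matrices of out-degrees and volumes. Put $B=T^{-1/2}(D-A)T^{-1/2}$ and $H(B)=(B+B^T)/2$. With eigenvalues in increasing order, the bound of [15] is
$$WCut^*\ \ge\ \sum_{k=1}^K\lambda_k(H(B)).\tag{2.1}$$

**2.1 An example.** Take the path $1\to2\to\dots\to n$ with unit weights and volumes, and $K=2$. The indicator of the first $n-2$ nodes has Rayleigh quotient $1/(n-2)$. Some vector supported on the last two nodes has quotient $(1-\sqrt2)/2$. So the right side of (2.1) is negative for $n\ge7$, although $WCut^*>0$.

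## 3 A two-sided bound for *WCut*

Call a symmetric $n\times n$ matrix $Z$ *feasible* if, for all $i,j,l$,
$$Z\succeq0,\qquad Z_{ij}\ge0,\qquad \sum_jT_jZ_{ij}=1,\qquad\sum_iT_iZ_{ii}=K,$$
$$Z_{ij}+Z_{jl}\le Z_{jj}+Z_{il}.\tag{3.1}$$
Its *cost* is $\sum_{i,j}A_{ij}(Z_{ii}-Z_{ij})$. Let $\Lambda_K$ be the least cost of a feasible matrix. This is the value of a semidefinite program of polynomial size. Throughout, $O(\cdot)$ without a subscript hides only absolute constants.

PROPOSITION 3.1. **(The two-sided asymmetric multicut lemma)** *For all $A$, $T$ and $K$,*
$$\max\Big\{0,\sum_{k=1}^K\lambda_k(H(B))\Big\}\ \le\ \Lambda_K\ \le\ WCut^*\ \le\ O(K\Delta)\Big(\frac{\Lambda_K}{\Delta}\Big)^{\frac1{K+1}}.$$
*Moreover, given a feasible matrix of cost $\epsilon$, a randomized algorithm finds in expected polynomial time a clustering in which each of the $K$ clusters satisfies*
$$\partial C_k/T(C_k)\le O(\Delta)\,(\epsilon/\Delta)^{1/(K+1)}.\tag{3.2}$$

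Running times count arithmetic operations and Gaussian samples at unit cost.

*Proof of the first two inequalities.* Given a clustering, let $Z_{ij}=1/T(C_k)$ if $i,j\in C_k$, and let $Z_{ij}=0$ if $i,j$ lie in different clusters. This matrix is feasible and has cost $WCut(\mathcal C)$.

Now let $Z$ be any feasible matrix. The matrix $Y=T^{1/2}ZT^{1/2}$ is positive semidefinite and similar to the stochastic matrix $ZT$. Hence $0\preceq Y\preceq I$, and $\operatorname{tr}Y=K$. The cost equals $\operatorname{tr}(H(B)Y)$, which is at least $\sum_{k\le K}\lambda_k(H(B))$ by Ky Fan's principle. Finally, (3.1) gives
$$Z_{li}-Z_{lj}\le Z_{ii}-Z_{ij}.\tag{3.3}$$
Summing over $l$ with weights $T_l$ shows that $Z_{ii}-Z_{ij}\ge0$, so the cost is nonnegative. ∎

The last inequality follows from (3.2), which is proved in section 4. We prepare for that proof here. Rescaling $A$, $T$ and $Z$, we assume until the end of section 4 that $T(V)=1$ and $\Delta=1$.

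Fix a feasible $Z$ of cost $\epsilon$, and write $Z_{ij}=\langle v_i,v_j\rangle$. Put
$$y_i=Z_{ii},\qquad d(i,j)=Z_{ii}-Z_{ij},\qquad \ell(i,j)=|v_i-v_j|^2 .$$
Then $d\ge0$, and (3.1) says that $d(i,l)\le d(i,j)+d(j,l)$. Also
$$\ell(i,j)=d(i,j)+d(j,i)=2d(i,j)+y_j-y_i.\tag{3.4}$$

For a function $f$ on $V$ let $\mathcal E(f)=\sum A_{ij}(f_i-f_j)_+$. If $f\ge0$, its *mass* is $\|f\|=\sum T_if_i$. The co-area formula $\mathcal E(f)=\int\partial\{f>t\}\,dt$ shows that every interval of length $r$ contains a $t$ with $\partial\{f>t\}\le\mathcal E(f)/r$. The same holds for the sets $\{f\ge t\}$. For $f\geq0$ and $U\subseteq V$, a termwise comparison gives
$$\mathcal E(f1_U)\le\mathcal E(f)+\sum_{i\in U,\,j\notin U}A_{ij}f_j.\tag{3.5}$$

Call $f$ *Lipschitz* if $f_i-f_j\le d(i,j)$ for all $i,j$. Such a function has $\mathcal E(f)\le\epsilon$. For $R\subseteq V$ and nonempty $Q\subseteq V$ define
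$$h_R(i)=\min\big\{y_i,\ \min_{l\in R}d(i,l)\big\},\qquad \delta_Q(i)=\frac1{T(Q)}\sum_{l\in Q}T_l\,d(l,i).$$

LEMMA 3.2. *The functions $y$, $-d(l,\cdot)$ and $h_R$ are Lipschitz. Furthermore,*
$$\|h_R\|\ge K-|R|,\qquad |\delta_Q(i)-\delta_Q(j)|\le d(i,j)/T(Q).$$

*Proof.* We have $y_i-y_j=d(i,j)-d(j,i)\le d(i,j)$. The functions $d(\cdot,l)$ and $-d(l,\cdot)$ are Lipschitz by the triangle inequality, and a minimum of Lipschitz functions is Lipschitz. The mass bound follows from $h_R(i)\ge y_i-\sum_{l\in R}Z_{il}$.

By (3.3), $\delta_Q(j)-\delta_Q(i)\le d(i,j)$. In the other direction, the row sum constraints give
$$T(Q)(\delta_Q(i)-\delta_Q(j))=\sum_{l\notin Q}T_l(Z_{li}-Z_{lj})\le d(i,j).\qquad∎$$

In the example of section 2.1, with its original scaling, the mass bound gives $\sum_{i<n}d(i,n)\ge1$. Each term is at most $\epsilon$. So $\Lambda_2=WCut^*=1/(n-1)$ there.

## 4 Minimizing *WCut* by rounding

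The algorithm removes one cluster at a time and records a center for it in a set $R$. While $|R|<K$, the function $h_R$ has mass at least $1$, and the next cluster is found in its support. Removing a cluster increases $\mathcal E$, so we look for clusters that carry very little mass once their center is recorded. The next two lemmas produce them. In both, $0<\phi\le1$.

**4.1 Finding one cluster.**

LEMMA 4.1. *Let $\rho,\tau>0$ and $\epsilon\le\phi^2\rho\tau$. Let $u:V\to[0,1]$ have support $S$, with $u_i=\min\{1,(y_i-t)/(\phi\rho)\}$ on $S$ for some $t$. Suppose that $\|u\|=\tau$, that $\mathcal E(u)\le3\phi\tau$, and that*
$$T(\{i\in S:\ell(i,l)\le\rho/2\})<2\tau\quad\text{for all }l\in S.\tag{4.1}$$
*Then one can find $F\subseteq S$ with $\tau/2\le T(F)\le O(\tau)$ and $\partial F=O(\phi\tau)$.*

*Proof.* We have $\int_0^1(T(\{u>\xi\})-\tau/2)\,d\xi=\tau/2$. So some $S'=\{u>\xi\}$ with $\xi\in(0,1)$ satisfies $\partial S'\le6\phi(T(S')-\tau/2)$. Write $T(S')=N\tau$. Then $N\ge1/2$ and $\xi\le1/N$. Also $N\le2n$, by (4.1).

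Let $\kappa=10^{-5}$. If $N\le1/\kappa$, take $F=S'$. Otherwise choose $J=\{u>\xi'\}\subseteq S'$ with $\xi'\in[\kappa,2\kappa]$ and $\partial J=O(\phi\tau)$. Note that $T(J)\le\tau/\kappa$. On $M=S'\setminus J$ put $r_i=\sqrt{u_i+1/N}<1/100$. Then
$$\sum_{i\in M}T_ir_i^2\le2\tau,\qquad\sum_{i\in M,\,j\notin S'}A_{ij}r_i^2\le\mathcal E(u)+\frac2N\partial S'\le15\phi\tau .$$
By Cauchy–Schwarz,
$$\sum_{i\in M}T_ir_i=O(\tau\sqrt N),\qquad\sum_{i\in M,\,j\notin S'}A_{ij}r_i=O(\phi\tau\sqrt N).\tag{4.2}$$

*A random set.* Let $x_i=\langle\gamma,v_i\rangle/\sqrt\rho$, where $\gamma$ is a standard Gaussian vector. For $i,j\in M$ we can write $x_i-x_j=\zeta\sigma$ with $\zeta$ standard normal and, by (3.4),
$$\sigma^2=2d(i,j)/\rho+\phi(r_j^2-r_i^2).$$
Apply $|\zeta|\sigma\le\zeta^2s/4+\sigma^2/s$ with $s=\phi(r_i+r_j)\ge2\phi/\sqrt N$. This gives
$$e_{ij}:=\mathbb E\,(|x_i-x_j|+r_i-r_j)_+\le\frac{\phi(r_i+r_j)}4+\frac{\sqrt N\,d(i,j)}{\phi\rho}.$$
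Since $\Delta=1$, it follows from (4.2) that
$$\sum_{i,j\in M}A_{ij}e_{ij}=O(\phi\tau\sqrt N).\tag{4.3}$$

Let $I_i$ be the arc of $\mathbb R/\mathbb Z$ with center $x_i$ and length $p_i=\frac12+2r_i$. Let $\omega$ be an independent uniform point of the circle. Then $\Pr(\omega\in I_i)=p_i$ and $\Pr(\omega\in I_i\setminus I_j)\le2e_{ij}$. If $\ell(i,j)>\rho/2$, then $x_i-x_j$ modulo $1$ has density at most $1+2\sum_{k\ge1}e^{-\pi^2k^2}<1.01$. For such a pair, $\Pr(\omega\in I_i\cap I_j)\le1.01\,p_ip_j\le0.53\,p_i$.

Make $q=\lceil2\log_2N\rceil$ independent draws of $(\gamma,\omega)$. Let $X$ be the set of $i\in M$ with $\omega\in I_i$ in every draw, and put $a_i=2^q\Pr(i\in X)=(1+4r_i)^q$. Because $q\cdot1.04^q=O(\sqrt N)$,
$$1\le a_i\le1+O(\sqrt N)\,r_i,\qquad 2^q\Pr(i\in X,\,j\notin X)\le4qa_ie_{ij}=O(\sqrt N)\,e_{ij}.$$
Using (4.1)–(4.3) and $0.53^q\le1/N$, we obtain
$$2^q\,\mathbb E\,A(X,V\setminus(X\cup J))=O(\phi N\tau),\qquad 2^q\,\mathbb E\,T(X)^2\le3\tau\sum_{i\in M}T_ia_i=O(N\tau^2).$$

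*Accumulating volume.* Start with $F=J$. As long as $T(F)<\tau$, we have $2^q\,\mathbb E\,T(X\setminus F)\ge T(S'\setminus F)\ge N\tau/2$. So for a small absolute constant $c'>0$, the random variable
$$T(X\setminus F)-c'\big(A(X,V\setminus(X\cup J))/\phi+T(X)^2/\tau\big)$$
has mean at least $2^{-q}N\tau/4$. It never exceeds $N\tau$, so it is positive with probability at least $1/(8N^2)$.

Sample until it is positive, and add $X$ to $F$. This adds at least one node and volume at most $\tau/c'$. It increases $\partial F$ by at most $\phi/c'$ times the added volume. Once $T(F)\ge\tau$, the set $F$ is as required. ∎

LEMMA 4.2. *There is an absolute constant $c_0\ge2$ with the following property. Let $m>0$ and $g\ge0$ satisfy $\|g\|\ge m$, $\mathcal E(g)\le\phi m$ and $\epsilon\le\phi^2m$. Then one can find a nonempty set $F$ and a node $l$, both in the support of $g$, with*
$$\partial F\le c_0\phi\,T(F),\qquad\sum_{i\in F}T_i\min\{g_i,\ell(i,l)\}\le c_0m.\tag{4.4}$$

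*Proof.* Choose $\theta\ge0$ with $\|(g-\theta)_+\|=m$. For every set $X$,
$$\|g1_X\|\le m+\theta\,T(X).\tag{4.5}$$
Suppose first that $\theta\,T(\{g>\theta\})\le m$. The co-area formula for $(g-\theta)_+$ gives a nonempty $F\subseteq\{g>\theta\}$ with $\partial F\le\phi T(F)$. By (4.5), any $l\in F$ will do.

Otherwise put $\rho_s=2^{-s}\theta$ and $\tau_s=m/\rho_s$. We construct sets $S_0\supseteq S_1\supseteq\cdots$ with
$$T(S_s)\ge\tau_s,\qquad\partial S_s\le2\phi\tau_s .$$
For $S_0$ take a set $\{g>t\}$, $t\in[0,\theta]$, with boundary at most $\phi m/\theta$. Given $S_s$, let $t_s$ be the largest number for which
$$u^s=1_{S_s}\min\{1,(y-t_s)_+/(\phi\rho_s)\}$$
has mass $\tau_s$. By (3.5), $\mathcal E(u^s)\le\epsilon/(\phi\rho_s)+\partial S_s\le3\phi\tau_s$. If (4.1) holds for $u^s,\rho_s,\tau_s$, stop.

If it does not, there is $l_s\in\operatorname{supp}u^s$ such that $Q=\{i\in\operatorname{supp}u^s:\ell(i,l_s)\le\rho_{s+1}\}$ has volume at least $\tau_{s+1}$. Choose a ball $\{d(l_s,\cdot)\le t\}$, $t\in[\rho_{s+1},2\rho_{s+1}]$, with boundary at most $\epsilon/\rho_{s+1}\le\phi\tau_{s+1}$. Let $S_{s+1}$ be its intersection with $S_s$. This set contains $Q$ and has both required properties. Since $y>t_s$ on $Q$, we also have
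$$t_{s+1}\ge t_s-\phi\rho_{s+1}.\tag{4.6}$$

The construction stops at some $s\le\log_2(1/\tau_0)$. Lemma 4.1 then gives $F\subseteq S_s$ with $\tau_s/2\le T(F)\le O(\tau_s)$ and $\partial F=O(\phi\tau_s)$. If $s=0$, we are done by (4.5).

Let $s\geq1$ and $l=l_{s-1}$. Let $a\ge0$ be the least index with $\phi\rho_a\le8\rho_s$; then $a<s$. The set $J=\{u^a=1\}$ has volume at most $\tau_a$. By (4.6), $y_l>t_{s-1}\ge t_a-\phi\rho_a$. Every $i\in F\setminus J$ has $y_i<t_a+\phi\rho_a$, and therefore
$$\ell(i,l)=2d(l,i)+y_i-y_l\le4\rho_s+2\phi\rho_a\le20\rho_s .$$
So $F\setminus J$ contributes $O(\rho_s\tau_s)=O(m)$ to the sum in (4.4).

If $a=0$, then $F\cap J$ contributes at most $2m$, by (4.5). If $a>0$, then $\phi\rho_a>4\rho_s$, so $T(J)<\phi\tau_s/4$. In that case replace $F$ by $F\setminus J$. Its volume remains at least $\tau_s/4$, and its boundary grows by at most $T(J)$. ∎

**4.2 Finding all the clusters.** Let $c>0$ be a small absolute constant. The constants hidden in $O(\cdot)$ in the analysis of the rounds do not depend on $c$. Suppose that $\phi\in(0,1]$ satisfies
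$$\epsilon\le c^K\phi^{K+1}/K^4.\tag{4.7}$$
We shall find a clustering with $\partial C_k\le O(\phi)T(C_k)$ for all $k$.

This implies (3.2), because equality in (4.7) gives $\phi\le4c^{-1}\epsilon^{1/(K+1)}$. If the value giving equality exceeds $1$, any clustering will do. If $\epsilon=0$, take $\phi$ so small that a ratio of $O(\phi)$ must be zero.

Put $\eta=\phi/K^2$ and $m_k=c\eta(c\phi)^{K-1-k}$. For $1\le k<K$,
$$m_k\le c\eta,\qquad\sum_{1\le a<k}m_a\le2c\phi\,m_k,\qquad\epsilon\le c\phi\eta\,m_k\le\phi^2m_k.\tag{4.8}$$

ALGORITHM 4.3. (RoundWCut)

**Input** $A$, $T$, $K$ and a feasible $Z$.

**Initialize** $W=\emptyset$. If some node $l_0$ has $T(\{i:d(i,l_0)\le1/24\})\ge1/(2K)$, set $R=\{l_0\}$ and $r=1/24$. Otherwise set $R=\emptyset$ and $r=1/144$.

**For** $k=1,\dots,K-1$:

1. Let $f=h_R1_{V\setminus W}$. Choose $\xi\in[5r,6r]$ minimizing $\partial\{f>\xi\}$, and let $g=f1_{\{f>\xi\}}$.
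2. Call $l\in\operatorname{supp}g$ *heavy* if $Q_l=\{i\in\operatorname{supp}g:\ell(i,l)\le r\}$ has volume at least $\eta$. If no node is heavy, let $U=V$. Otherwise let $l^*$ be a heavy node with largest $y$, and let $U=\{y>t\}$, where $t\in[y_{l^*},y_{l^*}+r]$ minimizes $\partial U$.
3. If $\|g1_U\|\ge m_k$, obtain $C_k$ and $l_k$ from Lemma 4.2, applied to $g1_U$ and $m_k$.
4. Otherwise let $l_k=l^*$, $Q=Q_{l^*}$ and $P=\{\delta_Q\le t'\}$, where $t'\in[2r,3r]$ minimizes $\partial P+\partial(V\setminus P)$. Set $C_k=P\setminus W$.
5. Add $l_k$ to $R$ and the nodes of $C_k$ to $W$.

**Output** $C_1,\dots,C_{K-1}$ and $C_K=V\setminus W$.

*Proof of (3.2).* Let $h_k$ and $W_k$ be $h_R$ and $W$ after round $k$, with $h_0,W_0$ their initial values. The functions $h_k$ decrease with $k$. We show by induction that $C_k$ is nonempty, is disjoint from $W_{k-1}$, and satisfies:

- **(a)** $\partial C_k\le c_0\phi T(C_k)$, and $h_{k-1}>r$ on $C_k$;
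- **(b)** $A(V\setminus W_k,C_k)\le2\eta$;
- **(c)** $\sum_{i\in C_k:\,h_k(i)>6r}T_ih_k(i)\le c_0m_k$;
- **(d)** $\sum_{i\notin W_k,\,j\in C_k}A_{ij}h_k(j)\le c_0m_k$.

Consider round $k$, and write $m=m_k$. By (3.5), (d) for the earlier rounds, and (4.8),
$$\mathcal E(f)\le\epsilon+c_0\sum_{a<k}m_a=O(c\phi m).$$
Since $\partial\{f>\xi\}\le\mathcal E(f)/r$, another use of (3.5) gives $\mathcal E(g)\le7\mathcal E(f)$. At the start of the round $|R|\le k<K$, so $\|h_{k-1}\|\ge1$. By (c) for the earlier rounds,
$$\|g\|\ge1-6r-c_0\sum_{a<k}m_a\ge\tfrac12\ge m .$$
In particular, step 4 is reached only when $l^*$ exists.

If $l^*$ exists, then $Z_{il^*}\ge y_{l^*}-r$ on $Q_{l^*}$. The row sum constraint gives $y_{l^*}\le r+1/\eta$, so $g\le y\le2/\eta$ outside $U$. Also $\partial U\le\epsilon/r$. Whether or not $l^*$ exists, (3.5) therefore gives
$$\mathcal E(g1_U)\le\mathcal E(g)+2\epsilon/(r\eta)=O(c\phi m).$$
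For small $c$ this is at most $\phi m$, so Lemma 4.2 applies in step 3.

*Step 3.* Property (a) is immediate. On $C_k$ we have $h_k\le\min\{g,\ell(\cdot,l_k)\}$. So (4.4) gives (c), and also (d) because $\Delta=1$. The node $l_k$ lies in $U$, so it is not heavy. On $C_k\setminus Q_{l_k}$ the minimum above exceeds $r$. Hence $T(C_k)\le\eta+c_0m/r\le2\eta$, which gives (b).

*Step 4.* By Lemma 3.2 and the co-area formula,
$$\partial P+\partial(V\setminus P)\le\epsilon/(r\eta)\le c\phi m/r.\tag{4.9}$$
The triangle inequality through $l^*$ gives $\delta_Q\le2r$ on $Q$. Thus $Q\subseteq C_k$ and $T(C_k)\ge\eta$.

For $i\in P$ we have $d(l^*,i)\le r+\delta_Q(i)\le4r$. Since $h_{k-1}(l^*)>5r$ and $h_{k-1}$ is Lipschitz, $h_{k-1}>r$ on $P$. So $f>r$ on $C_k$, while $f=0$ on $W_{k-1}$. It follows that
$$\partial C_k\le\partial P+\mathcal E(f)/r=O(c\phi m)\le\phi\eta,$$
which proves (a). An edge from $V\setminus W_k$ to $C_k$ enters $P$, so (4.9) gives (b).

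Let $i\in C_k$ have $h_k(i)>6r$. Then $6r<d(i,l^*)=d(l^*,i)+y_i-y_{l^*}$, so $y_i>y_{l^*}+2r$ and $i\in U$. Also $g_i=h_{k-1}(i)\ge h_k(i)$. The sum in (c) is therefore at most $\|g1_U\|<m$. These nodes contribute at most $m$ to (d). By (4.9), the other nodes of $C_k$ contribute at most $6c\phi m\le m$. This completes the induction.

*The last cluster.* By (b), $\partial C_K\le2K\eta$. If $l_0$ exists, then (a) shows that $C_K$ contains $\{d(\cdot,l_0)\le r\}$, so $T(C_K)\ge1/(2K)$.

If $l_0$ does not exist, then $6r=1/24$. Since $d(i,l)\le y_i$, a node $i\in C_k$ with $k<K$ and $h_k(i)\le6r$ has $d(i,l)\le1/24$ for one of the $K-1$ centers $l$. These nodes have total volume less than $1/2$. By (c), the other nodes of $W_{K-1}$ have volume $O(c)\le1/4$. So again $T(C_K)\ge1/(2K)$.

In both cases $\partial C_K/T(C_K)\le4K^2\eta=4\phi$.

*Running time.* All thresholds are found by sorting. Lemma 4.1 uses $O(n^3)$ samples of $X$ in expectation. Since $y_i\le1/T_i$, Lemma 4.2 stops after $O(\log(1/(m_1\min_iT_i)))$ steps. The expected time is thus polynomial in the input length. This proves Proposition 3.1. ∎

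## 5 Relationship with other work

If in-degrees equal out-degrees, every cut of $A$ equals the corresponding cut of $(A+A^T)/2$. This covers the stationary random walk weighting of [4, 6]. The undirected inequalities then apply, and on such inputs they give the better exponent $1/2$. The sharp form, due to Li [12], provides $K$ disjoint sets of conductance $O(\sqrt{\lambda_K\log K})$. Proposition 3.1 needs no such balance.

For general directed graphs the closest result is that of Lau, Tung and Wang [10], following Yoshida [21]. They bound two-way directed conductance between $\Omega(\lambda_2^*)$ and $O(\sqrt{\lambda_2^*\log(1/\lambda_2^*)})$, where $\lambda_2^*$ is an eigenvalue maximized over Eulerian subgraphs. That conductance charges only the cheaper direction of a cut. It vanishes on all acyclic graphs, so it does not control $WCut$. They also show that the natural higher-order inequality for their eigenvalues fails. Since $d\ge0$, the value $\Lambda_K$ dominates the bound (2.1) for every matrix $0\le A'\le A$. In particular, it dominates their $K$-th reweighted eigenvalue for the same node weights.

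For symmetric $A$ and without (3.1), our relaxation is that of [13, 19, 20]. Ling and Strohmer [13] prove it exact under a separation condition. The constraints (3.1) are the triangle inequalities of [2], and they appear for ratio cuts in [7]. The directed distance $d$ has the form used in [1].

Several devices in the proofs are borrowed. Sweeping along a Euclidean coordinate combined with a potential is done in [10]. Intersecting independent random sets to separate distant points is the method of orthogonal separators [3, 5]. Balancing the radius of a ball against its volume recalls [16]. The quotient by cyclic shifts and the tensor powers in section 6 come from [8, 9]. The new parts are the extraction of clusters with little residual mass, its use to build a partition, and the layered examples that follow.

## 6 Extremal examples

**The exponent is sharp.** The next proposition shows that, for every $K$, the last inequality of Proposition 3.1 fails with any larger exponent, even if the constant may depend on $K$.

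PROPOSITION 6.1. *Fix $K\ge2$. For every sufficiently large even $t$, with $\phi=2^{-t/(2K+2)}$, there is an instance with $1\le\Delta\le2$ and*
$$\Lambda_K=O(Kt\,\phi^{K+1}),\qquad WCut^*\ge\phi/t^7 .$$

We need a known isoperimetric estimate, whose derivation we recall. Let $x\subseteq\mathbb Z_\nu$ contain each element independently with probability $p$. Obtain $x'$ by resampling each coordinate with probability $\eta$. There is an absolute $c_1\in(0,1)$ such that, for fixed $p,\eta\in(0,\frac12]$ and all large $\nu$, every shift-invariant family $\mathcal F$ of measure $\alpha$ satisfies
$$\Pr(x\in\mathcal F,\ x'\notin\mathcal F)\ge c_1\sqrt\eta\,\min\{\alpha,1-\alpha\}.\tag{6.1}$$

By symmetry assume $\alpha\le\frac12$. Hypercontractivity [18, Chapter 10] gives $\Pr(x,x'\in\mathcal F)\le\alpha^{1+\vartheta}$ for some $\vartheta=\vartheta(p,\eta)>0$. This proves (6.1) for $\alpha$ below some $\alpha_0(p,\eta)>0$.

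For $\alpha\ge\alpha_0$ we use Majority is Stablest [17, Theorem 4.4]. It says that for each $\zeta>0$ there are $k$ and $\tau>0$ such that, if all degree-at-most-$k$ influences of $1_{\mathcal F}$ are at most $\tau$, then
$$\Pr(x,x'\in\mathcal F)\le\Pr(N>z,\,N'>z)+\zeta .$$
Here $N,N'$ are standard normals with correlation $1-\eta$, and $\Pr(N>z)=\alpha$. Shift invariance makes each of these influences at most $k/\nu$. Write $N'=(1-\eta)N+\sqrt{2\eta-\eta^2}\,N''$ with $N''$ an independent standard normal. The event $\{z<N\le z+\sqrt\eta,\ N''\le-1\}$ has probability $\Omega(\alpha\sqrt\eta)$ and forces $N'\le z$. Taking $\zeta$ small proves (6.1).

*Proof of Proposition 6.1.* Put $L=t^4$, $\beta=t^{-5}$ and $p=2^{-t}$. For $0\le a\le L$ let
$$p_a=p(1+\beta)^a\le e^{1/t}p,\qquad w_a=\phi^{(K-1)a/L}.$$
Let $\mu_a$ be the $p_a$-biased measure on subsets of $\mathbb Z_\nu$. We take $\nu$ large, and $o(1)$ refers to $\nu\to\infty$ with $t$ fixed.

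The nodes of layer $a$ are the pairs $(a,[x])$, where $[x]$ is an orbit under cyclic shifts. Such a node has volume $w_a\mu_a([x])$. The edges from layer $a$ to layer $a+1$ have total weight $w_{a+1}$. They are distributed as $([x],[x'])$ under the coordinatewise coupling $x\subseteq x'$ of $\mu_a$ and $\mu_{a+1}$. Layer $L$ also has internal edges of total weight $w_L$, given by resampling with probability $\phi^2$. Then $1\le\Delta\le2$.

*Every clustering is expensive.* Let $C$ be a nonempty set of nodes, with measure $\alpha_a$ in layer $a$. Let $o_a$ be the probability that a random edge from layer $a$ to layer $a+1$ leaves $C$.

Two conditionally independent predecessors of $x'\sim\mu_{a+1}$ form a resampled pair, with resampling probability $\beta/((1+\beta)(1-p_a))\in[\beta/2,2\beta]$. If the first is in $C$ and the second is not, then the first edge leaves $C$ or the second enters it. These events have probabilities $o_a$ and $o_a+\alpha_{a+1}-\alpha_a$. So (6.1) gives, with $\gamma=c_1\sqrt{\beta/2}$,
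$$\alpha_{a+1}\ge\alpha_a+\gamma\min\{\alpha_a,1-\alpha_a\}-2o_a.\tag{6.2}$$

Suppose that $\partial C\le\psi T(C)$, where $\psi=\gamma\phi/(8(L+1))$. Let $a=a(C)$ maximize $w_a\alpha_a$. Then $\partial C\le\gamma\phi w_a\alpha_a/8$. Consequently
$$o_b\le\gamma\alpha_a/8\quad\text{whenever }a\le b<L\text{ and }b+1\le a+L/(K-1).\tag{6.3}$$

We claim that $\alpha_a>1/2$. Suppose not. If $a=L$, then (6.1) gives $\partial C\ge c_1\phi w_L\alpha_L$, a contradiction. If $a<L$, then (6.2) and (6.3) give $\alpha_{a+1}\ge(1+3\gamma/4)\alpha_a$. This contradicts maximality, because $w_a/w_{a+1}\le e^{t^{-3}}$ and $\gamma$ has order $t^{-5/2}$.

Induction with (6.2) and (6.3) now shows that $\alpha_b>1/2$ for every layer $b$ in $[a,\,a+L/(K-1)]$. Disjoint sets with ratio at most $\psi$ therefore have indices $a(C)$ more than $L/(K-1)$ apart. There cannot be $K$ of them, so $WCut^*\ge\psi\ge\phi/t^7$.

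*A cheap feasible matrix.* Divide $A$ and $T$ by $T(V)\ge1$. Call $(a,[x])$ *typical* if $|x|/\nu$ is within $\nu^{-1/3}$ of $p_a$, and $|x\cap\sigma x|/\nu$ is within $\nu^{-1/3}$ of $p_a^2$ for every nontrivial shift $\sigma$. By the bounded differences inequality, atypical nodes have measure $o(1)$ in each layer.

For typical nodes $i=(a,[x])$ and $j=(b,[z])$, put $\hat x=(1_x-p_a\mathbf1)/\sqrt{p\nu}$, define $\hat z$ likewise, and let
$$G_{ij}=\sum_\sigma\langle\hat x,\sigma\hat z\rangle^t,\qquad\bar G_{ij}=\max_\sigma\Big(\frac{|x\cap\sigma z|}{p\nu}\Big)^t .$$
Entries involving an atypical node are zero. The matrix $G$ has nonnegative entries. It is the Gram matrix of the vectors $\nu^{-1/2}\sum_\sigma(\sigma\hat x)^{\otimes t}$, with zero vectors for atypical nodes.

The matrix $\bar G$ satisfies (3.1). To see this, represent atypical nodes by the empty set, and align the representatives of $i$ and $l$ optimally with that of $j$. Then apply $|X\cap Y|+|Y\cap X'|\le|Y|+|X\cap X'|$ to their $t$-th Cartesian powers.

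We next compare $G$ with $\bar G$. For large $\nu$ we have $|\hat x|^2,|\hat z|^2\le e^{1/t}$. Distinct shifts of $\hat z$ have inner product $O_t(\nu^{-1/3})$, so the Gram matrix of any $s$ of them has norm at most $e^{1/t}+O_t(s\nu^{-1/3})$. Hence the $s$-th largest of the numbers $\langle\hat x,\sigma\hat z\rangle^2$ is at most $e^{2/t}/s+O_t(\nu^{-1/3})$. By Minkowski's inequality, for $t\ge8$ the terms of $G_{ij}$ other than the largest sum to at most $e\sum_{s\ge2}s^{-t/2}+o(1)$. Also $\langle\hat x,\sigma\hat z\rangle=|x\cap\sigma z|/(p\nu)+O(p)$, so the largest term is $\bar G_{ij}+O(tp)$. Altogether,
$$|G_{ij}-\bar G_{ij}|=O(2^{-t/2}).$$

For typical $x$ and random $z\sim\mu_b$, with probability $1-o(1)$ every shift has $|x\cap\sigma z|\le2p^2\nu$. Thus $\sum_jT_jG_{ij}=O(2^{-t/2})$. We can therefore choose $\zeta=O(2^{-t/2})$ so that $G'=G+\zeta I$ satisfies (3.1) and $b_i:=\sum_jT_jG'_{ij}\in[0,2\zeta]$. Indeed, the added diagonal repairs (3.1) for distinct indices, and the other cases hold for every positive semidefinite matrix. Define
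$$Z_{ij}=1+\kappa\Big(G'_{ij}-b_i-b_j+\sum_lT_lb_l\Big).$$
Typical nodes have $\bar G_{ii}\ge1-o(1)$, so some $\kappa\in(0,2K]$ makes $\sum T_iZ_{ii}=K$. The bracket is a centered Gram matrix. Hence $Z\succeq0$, the row sums are correct, and (3.1) holds. Finally $Z_{ij}\ge1-8K\zeta\ge0$ for large $t$. So $Z$ is feasible.

The total edge weight is at most $2$, so the cost of $Z$ is at most
$$2K\Big(\sum_{i,j}A_{ij}(\bar G_{ii}-\bar G_{ij})+O(2^{-t/2})\Big).$$
Edges with an atypical end contribute $o(1)$ to the sum. The other edges between layers contribute zero, because $x\subseteq x'$. Within layer $L$, Jensen's inequality gives $\mathbb E[\,|x\cap x'|^t\mid x\,]\ge(1-t\phi^2)|x|^t$, so these edges contribute $O(t\phi^2w_L)$. Since $\phi^2w_L=\phi^{K+1}=2^{-t/2}$, the proof is complete. ∎

**No efficient bound has a fixed exponent.** The decay of the exponent with $K$ is not peculiar to $\Lambda_K$.

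PROPOSITION 6.2. *Unless P = NP, there are no constants $\alpha,b>0$ and polynomial time computable function $\Gamma(A,T,K)$ such that every instance satisfies*
$$0\le\Gamma\le WCut^*\le n^b\Delta\,(\Gamma/\Delta)^\alpha .$$

*Proof.* Fix an integer $L\ge1$ with $(L+1)\alpha\ge2$. Put $s_j=3^j$, $S=s_1+\dots+s_L$ and $\gamma=1/(2S)$. By Zuckerman [22], it is NP-hard to distinguish $\nu$-vertex graphs $G$ with independence number at least $\nu^{1-\gamma}$ from those with independence number at most $\nu^\gamma$.

Let $G_j$ be the graph on the set $V_j$ of $s_j$-tuples of vertices, where two tuples are adjacent if they are adjacent in some coordinate. Its independence number is the $s_j$-th power of that of $G$. Let $E_j$ consist of the edges of $G_j$ and the one-element subsets of $V_j$. Then $|E_j|\le\nu^{2s_j}$.

The directed graph has a root and the layers
$$E_1\times\dots\times E_j\times V_{j+1}\times\dots\times V_L,\qquad 0\le j\le L.$$
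Let $n$ be its number of nodes, and put $\delta=2^{-n}$. Nodes in layer $j$ have volume $\delta^j$, and the root has volume $\delta^{-L-1}$. A node in layer $j-1$ with $j$-th coordinate $x$ has an edge of weight $\delta^j$ to every node obtained by replacing $x$ with an $e\in E_j$ containing $x$. Nodes in layer $L$ have an edge of weight $\delta^{L+1}$ to the root. Then $1\le\Delta\le2$. Set $K=1+\lceil\nu^{S-1/2}\rceil$. The instance has polynomial size.

Suppose $G$ has an independent set $I$ of size at least $\nu^{1-\gamma}$. Choose $K-1$ nodes of layer $0$ with all their entries in $I$. Apart from the root, the sets reachable from them are disjoint. Take these sets, without the root, as clusters, and let the remaining nodes form the last cluster. This gives $WCut^*\le2n^2\delta^{L+1}$.

Suppose instead that the independence number is at most $\nu^\gamma$, and that some clustering has $WCut<\delta/n$. From each cluster not containing the root, select a node in the layer of least index $j$. The cluster has volume at most $n\delta^j$, so it contains all out-neighbors of the selected node. In particular $j<L$.

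Consider selected nodes in layer $j-1$ that agree outside coordinate $j$. They share no out-neighbor, so their $j$-th coordinates are independent in $G_j$. That layer therefore contains at most
$$\nu^{\,2\sum_{i<j}s_i+\gamma s_j+\sum_{i>j}s_i}\le\nu^{\,S-(1/2-\gamma)s_j}\le\nu^{S-1}$$
selected nodes. It follows that $K-1\le L\nu^{S-1}$, which is false for $\nu>L^2$. Hence $WCut^*\ge\delta/n$.

The quantity $n^b\Delta(\Gamma/\Delta)^\alpha$ is at most $2n^b(2n^2)^\alpha\delta^2$ in the first case and at least $\delta/n$ in the second. For large $\nu$, computing $\Gamma$ distinguishes the two. ∎

## 7 Conclusions and Future Work

We have strengthened the asymmetric multicut lemma to a bound that controls the optimal weighted cut from both sides on every directed graph. The exponent of its converse is exactly $1/(K+1)$.

Asymmetry thus has a real cost. Symmetric cuts obey a square root law for every $K$, while directed cuts obey no efficiently certifiable law with a fixed exponent unless P = NP.

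Proposition 6.1 concerns $\Lambda_K$ only, and Proposition 6.2 lets $K$ grow. It remains open whether, for a fixed $K$, some other polynomial time bound has an exponent larger than $1/(K+1)$.
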